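\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}

\def\RR{\mathbb R}\def\EE{\mathbb E}\def\PP{\mathbb P}\def\QQ{\mathbb Q}
\def\Hc{\mathcal H}\def\Tc{\mathcal T}\def\Fc{\mathcal F}
\def\X{\mathbf X}\def\Z{\mathbf Z}\def\V{\mathbf V}\def\B{\mathbf B}
\def\x{\mathbf x}\def\y{\mathbf y}\def\uu{\mathbf u}\def\w{\mathbf w}
\def\1{\mathbf 1}\def\eps{\varepsilon}
\def\dTV{d_{\mathrm{TV}}}\def\id{\mathrm{id}}\def\Var{\mathrm{Var}}

\begin{document}

\title{Tests of the simplifying assumption\\ with more ``boxes'' than observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We test whether the conditional copulas attached to $m$ ``boxes'' of a covariate space are equal, given $n$ observations. Assuming only continuous conditional margins, we build a test whose level is guaranteed at every sample size. For shrinking dyadic boxes and a covariate density bounded above and below, such tests can be consistent against all fixed alternatives if and only if $m=o(n^2)$. For tests based on within-box ranks, the condition is $m\le n^{1+o(1)}$. The optimal rate against local alternatives is $n^{-1/2}+\sqrt m/n$, and it is attained whenever the margins can be predicted with a mean squared error of that order.

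We then test the simplifying assumption itself, under the same condition on the $q$ covariates. The copula is arbitrary. The margins lie in a known class that is $s$-H\"older in the covariates, with smooth positive densities on $[0,1]$. We obtain a finite-sample level and the optimal local rate $n^{-\min\{1/2,\,4s/(4s+q)\}}$. When $s<q/2$, reaching this rate requires an accurate pilot estimator, but the level never depends on its accuracy.
\end{abstract}

{\bf MSC:} 62G10, 62G15, 62H05.

\section{Introduction}

Covariates act on a random vector in two ways: they move each of its components, and they change the dependence between them. Conditional copulas (Patton, 2006) separate these two effects. We work in the framework of Derumigny and Fermanian (2017), called DF below. Write $\X=(\X_I,\X_J)\in\RR^d$, where $I=\{1,\dots,p\}$, $p\ge2$, indexes the variables of interest and $J$ indexes $q=d-p$ covariates. Our only standing assumption is that the conditional cdfs $F_k(\cdot|\x_J)$ of $X_k$ given $\X_J=\x_J$, $k\in I$, are continuous. The conditional copula $C(\cdot|\x_J)$ is then the law of
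$$\Z:=\big(F_1(X_1|\X_J),\dots,F_p(X_p|\X_J)\big)$$
given $\X_J=\x_J$. From $n$ independent copies of $\X$, we want to test the following hypothesis.

\medskip
{\it Simplifying assumption} $(\Hc_0)$: the copula $C(\cdot|\x_J)$ is the same for almost all $\x_J$.
\medskip

Most vine models rely on $\Hc_0$ (Aas et al., 2009). Tests have been proposed by Acar et al.\ (2013), Gijbels et al.\ (2017), Levi and Craiu (2019) and Kurz and Spanhel (2022), among others. The main obstacle is that $\Z$ is not observed. Since $\Hc_0$ contains conditional independence, the theorem of Shah and Peters (2020) shows that some restriction is unavoidable with continuous covariates.

To do without smoothing, DF conditioned on subsets. Let $A_1,\dots,A_m$ be a partition of the covariate space into ``boxes'' of positive probability, and let $Y$ be the index of the box that contains $\X_J$. Denote by $\bar F_k(\cdot|j)$ the cdf of $X_k$ given $Y=j$. The box copula $C_j$ is the law of
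$$\bar\Z:=\big(\bar F_1(X_1|Y),\dots,\bar F_p(X_p|Y)\big)$$
given $Y=j$, and the corresponding hypothesis is
$$\bar\Hc_0:\ C_1=\dots=C_m.$$
This is an $m$-sample problem. It has been studied further by Derumigny et al.\ (2020); see R\'emillard and Scaillet (2009) for two samples. To the best of our knowledge, the guarantees of all these procedures are asymptotic, and the box-based ones keep $m$ fixed.

DF discovered that $\Hc_0$ does not imply $\bar\Hc_0$: the margins move inside a box, and this distorts its copula. The obvious remedy is to shrink the boxes. But a grid of mesh $h$ has $h^{-q}$ boxes, and $m$ soon becomes much larger than $n$. Most boxes are then empty, nearly all the others hold a single point, and no box copula can be estimated. How many boxes can we afford, and is that enough to test $\Hc_0$ optimally?

\medskip

We answer both questions. Throughout, ``level $\alpha$'' means that the probability of rejection is at most $\alpha$ at the actual sample size, for every law in the null hypothesis. We first build a level $\alpha$ test of $\bar\Hc_0$ for any partition, any margins and any copula. It needs no resampling. It predicts $\bar\Z$ by an arbitrary method, and it uses the few pairs of observations that share a box to correct this forecast and to bound the remaining error. Then, for shrinking dyadic boxes and a covariate density bounded above and below, we prove the following.

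\begin{itemize}
\item Level $\alpha$ tests of $\bar\Hc_0$ can detect every fixed violation of $\Hc_0$ if and only if $m=o(n^2)$. Tests based on within-box ranks can do so if and only if $m\le n^{1+o(1)}$ (Theorem~\ref{thm:number}).

\item Local alternatives of size much larger than $n^{-1/2}+\sqrt m/n$ are detected, provided the mean squared error of the forecast is at most of that order. This rate cannot be improved near any regular copula, even with a perfect forecast (Theorem~\ref{thm:local}).

\item With less accurate forecasts, tuples of even size replace pairs. For an exponential moment of $\bar\Z$, equiprobable boxes and polynomial rates, we find the exact order of the shortest confidence intervals (Theorem~\ref{thm:even}).

\item Let the margins belong to a known class of smooth cdfs on $[0,1]$ with positive densities, $s$-H\"older in the covariates, for any $s>0$. Then $\Hc_0$ has a level $\alpha$ test, with no condition on the copula under the null. It attains the optimal local rate $n^{-\min\{1/2,\,4s/(4s+q)\}}$ if a pilot estimator has a mean squared error of that order, which can always be achieved when $s\ge q/2$ (Theorem~\ref{thm:SA}). When $s<q/4$, this test uses many more boxes than observations.
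\end{itemize}

All our local rates concern alternatives with a fixed limiting direction. They are not uniform separation rates over all alternatives.

\medskip

Several ideas come from elsewhere. The closest work is Lee and Barber (2021). They use repeated covariate values to assess a fitted regression function, and they show that distribution-free intervals can shrink precisely when the effective support size is $o(n^2)$. Their intervals have length of order $m^{1/4}n^{-1/2}$ plus the error of the fit. For copulas we obtain the squares of these two terms, up to $n^{-1/2}$, without differentiating the copula. Requiring validity on a large model and accuracy on a smaller one follows Robins and van der Vaart (2006).

The exponent $4s/(4s+q)$ is familiar from the estimation of functionals (Birg\'e and Massart, 1995; Robins et al., 2008), as is the unbiased estimation of successive Taylor terms. Dobriban et al.\ (2026) combine a coarse scale with close pairs to estimate a variance. Small bins are also used to test conditional independence (Kim et al., 2022; Chen et al., 2026). Those tests permute one variable inside each bin, which is not legitimate for any copula other than independence. Our lower bounds use random signs (Ingster and Suslina, 2003) and moment matching (Wu and Yang, 2016).

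Section~\ref{sec:boxes} deals with $\bar\Hc_0$ and Section~\ref{sec:SA} with $\Hc_0$. The notation is summarized in Appendix~\ref{sec:notation}, and the theorems are proved in Appendix~\ref{sec:proofs}.

\section{Tests with many ``boxes''}
\label{sec:boxes}

\subsection{Two observations in a box}
\label{sec:pairs}

A {\it forecast} is a vector $\V=v(\X)$, where $v:\RR^d\to[0,1]^p$ is any measurable map. Its errors, in Euclidean norm, are
$$\delta_j^2:=\EE\big[|\V-\bar\Z|^2\,\big|\,Y=j\big],\qquad \delta^2:=\EE|\V-\bar\Z|^2.$$
We treat $v$ as deterministic. If it is fitted on an independent training sample, we condition on that sample. Levels are unaffected, and asymptotic conditions on $\delta$ need only hold in probability, as one sees along almost surely convergent subsequences. Reserving half of the data for training changes none of our rates.

Let $\Phi$ be the set of $C^2$ functions $\phi$ on $[0,1]^p$ such that $|\phi|$, $\sum_k|\partial_k\phi|$ and the operator norm of the Hessian are at most one. For a given $\phi$, set $\theta_j:=\int\phi\,dC_j$.

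\begin{lemma}
\label{lem:pair}
Let $\phi\in\Phi$, and let $\X,\X'$ be independent draws from the law of $\X$ given $Y=j$. Set $\V=v(\X)$, $\B=(\1\{X_k'\le X_k\})_{k\in I}$ and
$$S:=\phi(\V)+\nabla\phi(\V)^T(\B-\V),\qquad R:=\sum_{k=1}^p\Big(V_k^2-2V_kB_k+\frac13\Big).$$
Then $\EE R=\delta_j^2$ and $|\EE S-\theta_j|\le\delta_j^2/2$. In particular,
\begin{equation}
\label{eq:sandwich}
\theta_j-\delta_j^2\le\EE[S-R/2]\le\theta_j\le\EE[S+R/2]\le\theta_j+\delta_j^2.
\end{equation}
\end{lemma}

{\it Proof:} We have $\EE[\B|\X]=\bar\Z$. Each $\bar Z_k$ is uniform, so $\EE\bar Z_k^2=1/3$, and the formula for $\EE R$ follows. Moreover $\EE[S|\X]$ is the first-order Taylor polynomial of $\phi$ at $\V$, evaluated at $\bar\Z$. It differs from $\phi(\bar\Z)$ by at most $|\bar\Z-\V|^2/2$. $\Box$

\medskip

The Taylor remainder involves $\bar Z_k^2$, whose estimation would call for a third observation. It comes for free because copulas have uniform margins.

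Let $n_j$ be the number of observations in $A_j$. Group them, in the order of their indices, into $M_j=\lfloor n_j/2\rfloor$ disjoint pairs. If $D$ is a union of boxes, let $N_D=\sum_{A_j\subset D}M_j$, and let $\bar S_{\phi,D}$ and $\bar R_D$ be the averages of $S$ and $R$ over the pairs in $D$.

Fix $\alpha\in(0,1)$. Let $\phi$ range over the nonconstant monomials, each rescaled to lie in $\Phi$, and let $D$ range over a fixed countable family of regions. Choose numbers $\alpha_{\phi,D}>0$ with sum $\alpha/2$, independently of $n$. Define
$$\theta^\pm_{\phi,D}:=\bar S_{\phi,D}\pm\frac{\bar R_D}{2}\pm(p+4)\sqrt{\frac{\log(2/\alpha_{\phi,D})}{2N_D}},$$
with $\theta^\pm_{\phi,D}=\pm\infty$ if $D$ is not a union of boxes or if $N_D=0$. Our test statistic is
$$\Tc_n:=\sup_{\phi,D,D'}\big(\theta^-_{\phi,D}-\theta^+_{\phi,D'}\big).$$

\begin{prop}
\label{prop:level}
For every law, partition, forecast and $n$, with probability at least $1-\alpha/2$,
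\begin{equation}
\label{eq:cover}
\theta^-_{\phi,D}\le\frac1{N_D}\sum_{A_j\subset D}M_j\theta_j\le\theta^+_{\phi,D}
\end{equation}
for all $(\phi,D)$ for which the bounds are finite. Hence rejecting $\bar\Hc_0$ when $\Tc_n>0$ gives a test of level $\alpha$.
\end{prop}

{\it Proof:} Given $Y_1,\dots,Y_n$, the pairs are independent and distributed as in Lemma~\ref{lem:pair}. Each of $S\pm R/2$ ranges in an interval of length $p+4$. By \eqref{eq:sandwich} and Hoeffding's inequality, each inequality in \eqref{eq:cover} fails with probability at most $\alpha_{\phi,D}/2$. Under $\bar\Hc_0$, the middle term does not depend on $D$, so \eqref{eq:cover} implies $\Tc_n\le0$. $\Box$

\medskip

The proof is conditional on the box indices. It therefore also covers the $m$-sample problem with fixed sample sizes, for instance $m$ samples of size two.

\subsection{The largest possible number of boxes}

To study power, we need a condition on the design.

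\medskip
{\it Assumption (D):} $\X_J$ has a density on $[0,1]^q$ with values in $[1/\kappa,\kappa]$. The boxes are the $m=h^{-q}$ dyadic cubes of side $h=2^{-b}$, and the regions $D$ are all the dyadic cubes.
\medskip

The density is unknown and need not be continuous. In asymptotic statements, $\kappa$ is fixed and $m=m_n\to\infty$.

Call a sequence of tests {\it universal} if the $n$-th test has level $\alpha$ for $\bar\Hc_0$, and if the power tends to one under every fixed law that satisfies (D) and violates $\Hc_0$. Such a law also violates $\bar\Hc_0$ for all large $n$, as the proof below shows. A {\it within-box rank test} is a possibly randomized test that only uses the covariates and the ranks of each $X_{i,k}$ among the observations of the same box. The box statistics of DF and of Derumigny et al.\ (2020) are of this type, when the boxes are disjoint.

\begin{thm}
\label{thm:number}
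Consider dyadic partitions with $m_n\to\infty$.
\begin{enumerate}
\item[(i)] A universal sequence of tests exists if and only if $m_n=o(n^2)$.
\item[(ii)] A universal sequence of within-box rank tests exists if and only if $\limsup_n\log m_n/\log n\le1$.
\end{enumerate}
\end{thm}

In (i), the test is that of Proposition~\ref{prop:level}, and the forecast is an empirical cdf computed in coarser boxes. It remains invariant under increasing transformations of each $X_k$. What it gives up is invariance under a different transformation in every box.

\subsection{Local alternatives}

Let $(P_n)$ be a sequence of laws satisfying (D), and let $\eps_n\in(0,1]$. For a given $\phi$, define $\theta_n(\x_J)=\int\phi\,dC_j$ for $\x_J\in A_j$, the box copulas being those of $P_n$. We call $(P_n)$ a {\it box alternative of size $\eps_n$} if there are a monomial $\phi$, constants $c_n$ and a function $\vartheta$, not almost everywhere constant, such that
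\begin{equation}
\label{eq:direction}
(\theta_n-c_n)/\eps_n\longrightarrow\vartheta\quad\text{in }L^1([0,1]^q).
\end{equation}
The test does not know $\phi$ or $\vartheta$. The next condition is used for lower bounds only.

\medskip
{\it Assumption (R):} the copula $C$ has a positive $C^1$ density $c$ on $(0,1)^p$, and
$$\int\1\{1/4\le u_k\le3/4\}\,\frac{(\partial_kc)^2}{c}(\uu)\,d\uu<\infty,\qquad k=1,2.$$

It holds for nondegenerate Gaussian copulas, and whenever $c$ is positive and $C^1$ on the closed cube.

\begin{thm}
\label{thm:local}
Assume (D) with $m_n\to\infty$, and set $\rho_n:=n^{-1/2}+\sqrt{m_n}/n$.
\begin{enumerate}
\item[(i)] Let $(P_n)$ be a box alternative of size $\eps_n$, and let $\delta_n^2$ be the forecast error under $P_n$. If $\rho_n+\delta_n^2=o(\eps_n)$, then $\PP(\Tc_n>0)\to1$.
\item[(ii)] Let $C$ satisfy (R), and let $\eps_n\to0$ with $\eps_n=O(\rho_n)$. There is a box alternative of size $\eps_n$ against which the power of level $\alpha$ tests of $\bar\Hc_0$ is asymptotically bounded away from one. Its covariates and conditional margins are uniform, and its box copulas tend to $C$. If $\eps_n=o(\rho_n)$, the power is at most $\alpha+o(1)$.
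\end{enumerate}
\end{thm}

Under the alternatives in (ii), the forecast $\V=\X_I$ has no error at all. Thus, given a good forecast, up to $n$ boxes cost nothing in terms of rate. Beyond that point, the effective sample size is $n^2/m$.

\subsection{Less accurate forecasts}
\label{sec:even}

When $\delta^2$ exceeds $\rho_n$, larger tuples can do better than pairs. Let $t$ be even and $\phi$ smooth. Given $t$ observations in $A_j$, let $\V$ be the forecast of the first one, and let $\B^1,\dots,\B^{t-1}$ compare it with each of the others, as in Lemma~\ref{lem:pair}. Set
\begin{align*}
S^{(t)}&:=\sum_{l=0}^{t-1}\frac1{l!}\,\nabla^l\phi(\V)[\B^1-\V,\dots,\B^l-\V],\\
R^{(t)}&:=\sum_{k=1}^p\Big\{\frac1{t+1}+\sum_{l=0}^{t-1}\binom tl(-V_k)^{t-l}B_k^1\cdots B_k^l\Big\}.
\end{align*}
Given the first observation, the $\B^l$ are independent with mean $\bar\Z$. Since $\EE\bar Z_k^t=1/(t+1)$ and $t$ is even, the binomial and Taylor formulas give
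\begin{equation}
\label{eq:tuple}
\EE R^{(t)}=\sum_k\EE\big[(\bar Z_k-V_k)^t\,\big|\,Y=j\big],\qquad|\EE S^{(t)}-\theta_j|\le K_{\phi,t}\,\EE R^{(t)}.
\end{equation}
Larger tuples reduce the bias, but they are scarcer. For confidence intervals, the resulting trade-off is exact.

Suppose that $\X_J$ is uniform on $[0,1]^q$, that the boxes are dyadic and that $\X_I\in[0,1]^p$. Consider the intervals that cover
$$\theta(P):=\EE\exp(\bar Z_1+\bar Z_2)$$
with probability at least $0.95$ under every such law. Fix $a>0$. Let $\ell_n$ be the infimum of the numbers $\ell$ such that one of these intervals has length at most $\ell$, with probability at least $0.95$, under every law satisfying $\sup_{j,k,u}|\bar F_k(u|j)-u|\le n^{-a}$.

\begin{thm}
\label{thm:even}
In this setting, if $m_n\asymp n^\gamma$ with $1<\gamma<2$, then $\ell_n\asymp n^{-\beta}$, where
$$\beta=\max_{t=2,4,6,\dots}\ \min\Big\{at,\ \frac{t-(t-1)\gamma}2\Big\}.$$
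\end{thm}

For example, if $\gamma=1.1$ and $a=1/12$, pairs give the length $n^{-1/6}$ and quadruples give the optimal $n^{-1/3}$. This lower bound concerns estimation. We do not claim that it carries over to tests of $\bar\Hc_0$.

\section{Tests of the simplifying assumption}
\label{sec:SA}

\subsection{The gap between $\Hc_0$ and $\bar\Hc_0$}

We now measure the distortion found by DF. It is of second order in the variation of the margins, even if the copula is singular. Let $\dTV(P,Q)=\sup_E|P(E)-Q(E)|$. For $\x_J\in A_j$, set
$$\tau_k(\x_J):=\dTV\big(F_k(\cdot|\x_J),\bar F_k(\cdot|j)\big),\qquad\omega_j:=\sum_{k=1}^p\EE\big[\tau_k^2(\X_J)\,\big|\,Y=j\big].$$

\begin{prop}
\label{prop:gap}
Let $C^0$ be any copula and $d_j^2:=\EE[\dTV^2(C(\cdot|\X_J),C^0)\,|\,Y=j]$. For every $\phi\in\Phi$,
$$\big|\theta_j-\EE[\phi(\Z)\,|\,Y=j]\big|\le3\omega_j+2d_j\sqrt{\omega_j}.$$
In particular, if $\Hc_0$ holds with common copula $C$, then $|\theta_j-\int\phi\,dC|\le3\omega_j$.
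\end{prop}

{\it Proof:} We work given $Y=j$. Let $H_{k,\x}$ be the cdf of $\bar Z_k$ given $\X_J=\x$. The countably many intervals on which $\bar F_k(\cdot|j)$ is flat have conditional probability zero for almost every $\x$. Hence $H_{k,\x}$ is continuous, and almost surely $Z_k=H_{k,\x}(\bar Z_k)$ and $\bar Z_k=H_{k,\x}^-(Z_k)$, where $H^-$ is the generalized inverse. Moreover,
\begin{equation}
\label{eq:meanH}
\EE H_{k,\X_J}(u)=u,\qquad u\in[0,1].
\end{equation}

Fix $k$ and $\x$, drop them from the notation, and put $\Delta=H-\id$. Then $|\Delta|\le\tau$, and the variation measure $|d\Delta|$ has no atoms and has mass at most $2\tau$. Since $H^-(u)-u=-\Delta(H^-(u))$, we have $|H^-(u)-u|\le\tau$. If $y$ lies strictly between $u$ and $H^-(u)$, then $u$ lies between $y$ and $H(y)$. By Fubini's theorem,
\begin{equation}
\label{eq:inverse}
\int_0^1|H(u)+H^-(u)-2u|\,du=\int_0^1|\Delta(u)-\Delta(H^-(u))|\,du\le\int|\Delta|\,|d\Delta|\le2\tau^2.
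\end{equation}

Now set $f_\x(\uu)=\sum_k\partial_k\phi(\uu)\{H^-_{k,\x}(u_k)-u_k\}$. Taylor's formula gives
$$|\theta_j-\EE\phi(\Z)-\EE f_{\X_J}(\Z)|\le\omega_j/2.$$
Since $|f_\x|\le\max_k\tau_k(\x)$, replacing the conditional law of $\Z$ by $C^0$ changes $\EE f_{\X_J}(\Z)$ by at most $2d_j\sqrt{\omega_j}$. After this replacement, \eqref{eq:meanH} shows that it equals
$$\sum_k\int\partial_k\phi(\uu)\,\EE\big[H_{k,\X_J}(u_k)+H^-_{k,\X_J}(u_k)-2u_k\big]\,dC^0(\uu).$$
The margins of $C^0$ are uniform, so \eqref{eq:inverse} bounds this by $2\omega_j$ in absolute value. $\Box$

\begin{cor}
\label{cor:explicit}
Suppose that $\dTV(F_k(\cdot|\x_J),F_k(\cdot|\x_J'))\le\eta$ for all $k\in I$ and all $\x_J,\x_J'$ in the same box. Then rejecting $\Hc_0$ when $\Tc_n>6p\eta^2$ gives a test of level $\alpha$, for any design, copula and forecast.
\end{cor}

{\it Proof:} We have $\omega_j\le p\eta^2$. Under $\Hc_0$, any two of the $\theta_j$ differ by at most $6p\eta^2$. Apply \eqref{eq:cover}. $\Box$

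\subsection{H\"older margins}

Corollary~\ref{cor:explicit} does not exploit smoothness beyond the Lipschitz case. To do so, we apply the box procedure to residuals.

Let $s>0$, $r=\lceil s\rceil$ and $L\ge2$. Let $\Fc(s,L)$ be the set of conditional cdfs $F(y|\x_J)$ of laws on $[0,1]$, with $\x_J\in[0,1]^q$ and $F(0|\x_J)=0$, that satisfy two conditions:
\begin{itemize}
\item the density $\partial_yF$ is at least $1/L$;
\item all mixed derivatives of order at most $2r+1$ in $y$ and at most $r-1$ in $\x_J$ are continuous, bounded by $L$, and $(s-r+1)$-H\"older in $\x_J$ with constant $L$.
\end{itemize}
The {\it model} consists of all laws whose covariate density is as in (D) and whose conditional margins lie in $\Fc(s,L)$. The constants $s,L,\kappa$ are known, and the conditional copula is unrestricted. Set
$$\rho_n^*:=n^{-\min\{1/2,\ 4s/(4s+q)\}}.$$
Given any pilots $\hat F_1,\dots,\hat F_p\in\Fc(s,L)$, independent of the sample, the test is as follows.

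\begin{enumerate}
\item Replace each $X_k$ by the residual $V_k=\hat F_k(X_k|\X_J)$. This changes neither $\Z$ nor the conditional copula.
\item Take the largest dyadic $h$ with $h^{2s}\le\rho_n^*$. Apply Subsection~\ref{sec:pairs} to the data $(\V,\X_J)$, with $\V$ as its own forecast.
\item Let $\Sigma_R$ be the sum of $R$ over all pairs, and set $W=K_0(|\Sigma_R|+1/\rho_n^*)$. Reject $\Hc_0$ if, for some $\phi,D,D'$ with finite bounds,
$$\theta^-_{\phi,D}-W/N_D>\theta^+_{\phi,D'}+W/N_{D'}.$$
\end{enumerate}

We call a sequence $(P_n)$ in the model a {\it pointwise alternative of size $\eps_n$} if \eqref{eq:direction} holds with $\theta_n(\x_J)=\int\phi\,dC(\cdot|\x_J)$, and if there are copulas $C_n^0$ such that
\begin{equation}
\label{eq:tv}
\int\dTV^2\big(C(\cdot|\x_J),C_n^0\big)\,d\x_J=O(\eps_n).
\end{equation}
This includes every fixed violation of $\Hc_0$, with $\eps_n=1$. It also includes the conditional copulas $(1-\eps_n)C+\eps_nC^1(\cdot|\x_J)$, for any copula $C$ and any non-simplified $C^1$.

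\begin{thm}
\label{thm:SA}
There is a constant $K_0$, depending only on $p,q,s,L,\kappa,\alpha$, for which the following holds.
\begin{enumerate}
\item[(i)] For all $n\ge2$ and all pilots in $\Fc(s,L)$, the test has level $\alpha$ for $\Hc_0$ in the model.
\item[(ii)] Let $(P_n)$ be a pointwise alternative of size $\eps_n$, and let $e_n^2=\EE|\V-\Z|^2$ under $P_n$. If $\rho_n^*+e_n^2=o(\eps_n)$, the power tends to one.
\item[(iii)] Let $C$ satisfy (R) and $\eps_n=O(\rho_n^*)$. There is a pointwise alternative of size $\eps_n$ against which the power of all tests of level $\alpha$ for $\Hc_0$ in the model is asymptotically bounded away from one. Its covariates and conditional margins are uniform, and its conditional copulas tend to $C$. If $\eps_n=o(\rho_n^*)$, the power is at most $\alpha+o(1)$.
\end{enumerate}
\end{thm}

\begin{rem}
\label{rem:pilot}
Under (D), a local polynomial estimator of an $s'$-H\"older binary regression function has mean squared error $O(n^{-2s'/(2s'+q)})$, uniformly over H\"older balls and at almost every point (Audibert and Tsybakov, 2007, Theorem 3.2). Apply it to $\1\{X_k\le y\}$ for each $y$, and take a nearly closest element of $\Fc(s,L)$ in $L^2(dy\,d\x_J)$. If the true margins are in the model and are uniformly $s'$-H\"older in $\x_J$, this gives $e_n^2=O_P(n^{-2s'/(2s'+q)})$.

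With $s'=s$, the test is consistent against every fixed alternative in the model. If $s\ge q/2$, it also attains $\rho_n^*$ with no further condition. If $s<q/2$, the pilot tuned for $s'=\min(2s,q/2)$ attains $\rho_n^*$ whenever the true margins have that smoothness, as they do in (iii). The level is guaranteed whether or not they have it.
\end{rem}

For the related problem of variance estimation under a rough design, Aronow and Lopatto (2026) show that the exponent $4s/(4s+q)$ is not uniformly attainable when $1<s<q/4$. This is compatible with Theorem~\ref{thm:SA}: our level is uniform over the model, but our power is asserted only where the pilot is accurate.

\section{Conclusion}

Boxes remain usable long after they have become too small to estimate anything inside them. Under (D), the limit is $m=o(n^2)$, and going substantially beyond $m=n$ requires more than within-box ranks. This range is enough to test the simplifying assumption with a finite-sample level over the H\"older model, at the optimal local rate when a good pilot is available.

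Two questions are left open. We do not know the weakest pilot accuracy under which the rates $\rho_n$ and $\rho_n^*$ remain attainable for testing. Moreover, our critical values are conservative, $K_0$ has not been evaluated and we report no simulations. A sharper calibration would be needed for moderate sample sizes.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Aas, K., Czado, C., Frigessi, A. and Bakken, H. (2009). Pair-copula constructions of multiple dependence. {\it Insurance Math. Econom.} 44.

Acar, E.F., Craiu, R.V. and Yao, F. (2013). Statistical testing of covariate effects in conditional copula models. {\it Electron. J. Stat.} 7.

Aronow, P.M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Audibert, J.-Y. and Tsybakov, A.B. (2007). Fast learning rates for plug-in classifiers. {\it Ann. Statist.} 35.

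Birg\'e, L. and Massart, P. (1995). Estimation of integral functionals of a density. {\it Ann. Statist.} 23.

Chen, D., Hore, R. and Barber, R.F. (2026). Local permutation tests for conditional independence: an adaptive binning perspective. arXiv:2607.20751.

Derumigny, A. and Fermanian, J.-D. (2017). About tests of the ``simplifying'' assumption for conditional copulas. {\it Depend. Model.} 5. arXiv:1612.07349.

Derumigny, A., Fermanian, J.-D. and Min, A. (2020). Testing for equality between conditional copulas given discretized conditioning events. arXiv:2008.09498.

Dobriban, E., Mukherjee, R., Robins, J.M. and Wang, Z. (2026). Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. arXiv:2609.08783.

Gijbels, I., Omelka, M. and Veraverbeke, N. (2017). Nonparametric testing for no covariate effects in conditional copulas. {\it Statistics} 51.

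Ingster, Yu.I. and Suslina, I.A. (2003). {\it Nonparametric Goodness-of-Fit Testing Under Gaussian Models.} Springer.

Kim, I., Neykov, M., Balakrishnan, S. and Wasserman, L. (2022). Local permutation tests for conditional independence. {\it Ann. Statist.} 50.

Kurz, M.S. and Spanhel, F. (2022). Testing the simplifying assumption in high-dimensional vine copulas. {\it Electron. J. Stat.} 16.

Lee, Y. and Barber, R.F. (2021). Distribution-free inference for regression: discrete, continuous, and in between. arXiv:2105.14075.

Levi, E. and Craiu, R.V. (2019). Assessing data support for the simplifying assumption in bivariate conditional copulas. arXiv:1909.12688.

Patton, A.J. (2006). Modelling asymmetric exchange rate dependence. {\it Internat. Econom. Rev.} 47.

R\'emillard, B. and Scaillet, O. (2009). Testing for equality between two copulas. {\it J. Multivariate Anal.} 100.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. {\it IMS Collections} 2.

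Robins, J. and van der Vaart, A. (2006). Adaptive nonparametric confidence sets. {\it Ann. Statist.} 34.

Shah, R.D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. {\it Ann. Statist.} 48.

Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. {\it IEEE Trans. Inform. Theory} 62.

\endgroup

\appendix

\section{Notations}
\label{sec:notation}

\begin{center}
\begin{tabular}{ll}
$p$, $q$ & numbers of variables of interest and of covariates\\
$m$, $h$, $Y$ & number of boxes, their side, box index\\
$\Z$, $\bar\Z$ & $\X_I$ transformed by its pointwise margins, by its box margins\\
$C_j$, $\theta_j$ & copula of the box $A_j$, and $\int\phi\,dC_j$\\
$\V$ & forecast (residual in Theorem~\ref{thm:SA})\\
$\delta^2$, $e^2$ & $\EE|\V-\bar\Z|^2$ and $\EE|\V-\Z|^2$\\
$n_j$, $M_j$, $N_D$ & observations in $A_j$, tuples in $A_j$, tuples in $D$\\
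$\nu_t$ & $n\min(1,n/m)^{t-1}$, the order of the number of $t$-tuples\\
$\omega_j$ & mean squared variation of the margins inside $A_j$
\end{tabular}
\end{center}

\section{Proofs of the theorems}
\label{sec:proofs}

The letter $K$ denotes positive constants that may change from line to line. They may depend on $p,q,\kappa,\alpha$, and on $t,s,L$ where these appear, but not on $n$ or $m$. In the lower bounds, they may also depend on the copula $C$. Note that $\rho_n\asymp\nu_2^{-1/2}$.

\subsection{Preliminaries}

\begin{lemma}
\label{lem:count}
Assume (D), let $n\ge t\ge2$ and $M_j=\lfloor n_j/t\rfloor$. Then, for all real numbers $w_j$,
$$\frac{\nu_t}{Km}\le\EE M_j\le\frac{K\nu_t}m,\qquad\Var\Big(\sum_jw_jM_j\Big)\le t\sum_jw_j^2\,\EE M_j.$$
\end{lemma}

{\it Proof:} Let $\lambda=n\PP(Y=j)\asymp n/m$. Since $M_j\le\min\{n_j,\binom{n_j}t\}$, we have $\EE M_j\le\min(\lambda,\lambda^t)$. If $\lambda\ge2t$, then $\EE M_j\ge\lambda/t-1\ge\lambda/(2t)$. Otherwise, form $t$ disjoint groups of $\lfloor n/t\rfloor$ observations. Each group meets $A_j$ with probability at least $1-\exp(-\lambda/(2t))\ge\lambda/(4t)$, so $\EE M_j\ge(\lambda/(4t))^t$.

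Deleting an observation of $A_j$ changes $\sum_jw_jM_j$ only if $t$ divides $n_j$, and then by $w_j$. The squared changes therefore sum to at most $t\sum_jw_j^2M_j$. The Efron--Stein inequality gives the variance bound. $\Box$

\begin{lemma}
\label{lem:power}
Under the assumptions of Theorem~\ref{thm:local}(i), there are $\phi$ and $c_0>0$ with the following property. For every $\pi>0$, there are dyadic cubes $D_1,D_2$, independent of $n$, such that
$$\liminf_n\PP\big(\theta^-_{\phi,D_1}-\theta^+_{\phi,D_2}\ge c_0\eps_n\big)\ge1-\pi.$$
\end{lemma}

{\it Proof:} Rescale the monomial in \eqref{eq:direction} as in the test. Choose two Lebesgue points of $\vartheta$ with values $\vartheta_1>\vartheta_2$, and put $c_0=(\vartheta_1-\vartheta_2)/2$. Given $\eta>0$, there are dyadic cubes $D_i$ on which the average of $|\vartheta-\vartheta_i|$ is at most $\eta$. They are unions of boxes for large $n$.

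We have $\nu_2\to\infty$. By Lemma~\ref{lem:count}, the event $\{N_{D_i}\ge\EE N_{D_i}/2,\ i=1,2\}$ has probability tending to one, and $\EE N_{D_i}\asymp\nu_2$. By \eqref{eq:sandwich} and Chebyshev's inequality given the box indices,
$$|\theta^\pm_{\phi,D_i}-c_n-\eps_n\vartheta_i|\le O_P(\nu_2^{-1/2})+\frac1{N_{D_i}}\sum_{A_j\subset D_i}M_j\big(\delta_j^2+|\theta_j-c_n-\eps_n\vartheta_i|\big).$$
The first term is $o_P(\eps_n)$. By Lemma~\ref{lem:count}, the expectation of the second one, restricted to the above event, is at most
$$K\big\{\delta_n^2/\mathrm{vol}(D_i)+\eps_n(\eta+o(1))\big\}=K\eps_n(\eta+o(1)),$$
where $K$ depends only on $\kappa$. By Markov's inequality, both right-hand sides are at most $c_0\eps_n/2$ with probability at least $1-K\eta/c_0-o(1)$. Take $\eta$ small. $\Box$

\medskip

We turn to lower bounds. Let $\QQ$ be a mixture of $n$-fold products of null laws, and let $\chi^2$ be its chi-square divergence from $P^{\otimes n}$. By the Cauchy--Schwarz inequality, the power at $P$ of a level $\alpha$ test is at most
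\begin{equation}
\label{eq:powerbound}
\min\Big\{\alpha+\sqrt{\chi^2},\ 1-\frac{(1-\alpha)^2}{1+\chi^2}\Big\}.
\end{equation}
Fix a copula $C$ satisfying (R). Fix a smooth nonzero $\Psi\ge0$ supported in $[1/4,3/4]$, with $|\Psi'|\le1/2$. Let $g(\x_J)$ be either $2x_{p+1}-1$ or its sign. In the two constructions below, $\X_J$ is uniform and $\eps>0$ is small.

\medskip
{\it First construction.} Give $\X_I$ the conditional density
\begin{equation}
\label{eq:twopoint}
c(\uu)+c_1\eps\,g(\x_J)\,\Psi'(u_1)\Psi'(u_2)\prod_{k\ge3}\Psi(u_k),
\end{equation}
where $c_1>0$ is a constant. This is a copula density, at total variation distance $O(\eps)$ from $c$. Its moment of $u_1u_2$ is that of $C$ plus $c_1\eps g(\x_J)(\int\Psi)^p$. Taking as null law the one with $\eps=0$, we get
\begin{equation}
\label{eq:chi1}
1+\chi^2\le\exp(Kn\eps^2).
\end{equation}

\medskip
{\it Second construction.} We use functions $\eta_i$ on $[0,1]^q$ with $\sum_i\eta_i^2=1$, of one of two types. In the {\it box case}, they are the indicators of the boxes. In the {\it smooth case},
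$$\eta_i(\x_J)=\prod_{l=1}^q\eta(x_{p+l}/h-i_l),\qquad i\in\{0,\dots,1/h\}^q,$$
where $\eta$ is smooth, is supported in $[-1,1]$ and satisfies $\sum_{i\in\mathbb Z}\eta^2(\cdot-i)=1$. Let $\xi=\sum_i\zeta_i\eta_i$, with independent symmetric signs $\zeta_i$. Then $\xi$ is bounded, $\EE\xi(\x_J)=0$ and $\EE\xi^2(\x_J)=1$.

For $|w|\le1$, the map $T_w=\id+w\Psi$ is a cdf on $[0,1]$. Let $f_\w$, $\w=(w_1,w_2)$, be the density with copula $C$, first two margins $T_{w_1},T_{w_2}$, and other margins uniform. Let $Q_\zeta$ be the law with conditional density
$$f^\zeta(\cdot|\x_J)=f_\w,\qquad\w=\sqrt\eps\,\xi(\x_J)\,(1,g(\x_J)).$$
Let $P$ be the law with conditional density $\bar f=\EE_\zeta f^\zeta$. Each $Q_\zeta$ satisfies $\Hc_0$. In the box case with $g=\pm1$, its conditional density is constant on boxes, so it satisfies $\bar\Hc_0$ too.

\begin{lemma}
\label{lem:mixture}
The conditional margins of $P$ are uniform, and its conditional copulas are within $K\sqrt\eps$ of $C$ in total variation. There are constants $b_0,b_1,b_2,b_3$, with $b_2>0$, such that, uniformly in $\x_J$ and $h$,
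\begin{equation}
\label{eq:moment}
\EE_P[Z_1Z_2\,|\,\X_J=\x_J]=b_0+\eps\{b_1+b_2g(\x_J)+b_3g^2(\x_J)\}+O(\eps^{3/2}).
\end{equation}
Moreover, for $\QQ=\EE_\zeta Q_\zeta^{\otimes n}$,
\begin{equation}
\label{eq:chi2}
1+\chi^2\le\exp(Kn^2\eps^2/m).
\end{equation}
\end{lemma}

{\it Proof:} The margins are uniform because $T_w$ is affine in $w$ and $\EE\xi=0$. Hence $\Z=\X_I$ under $P$. The moment of $y_1y_2$ under $f_\w$ is $\int T_{w_1}^{-1}(u_1)T_{w_2}^{-1}(u_2)\,dC(\uu)$. This is a smooth function of $\w$, whose mixed derivative at zero is $b_2=\int\Psi(u_1)\Psi(u_2)\,dC>0$. Expanding it and averaging over $\zeta$ gives \eqref{eq:moment}.

Put $\uu=(T_{w_1}(y_1),T_{w_2}(y_2),y_3,\dots,y_p)$. Then
$$\partial_{w_k}\log f_\w(\y)=\Psi(y_k)\,\partial_k\log c(\uu)+\Psi'(y_k)/T_{w_k}'(y_k).$$
Since $T_w$ maps $[1/4,3/4]$ onto itself, (R) bounds the second moment of this score under $f_\w$, uniformly in $\w$. Therefore $\|\sqrt{f_\w}-\sqrt{f_{\w'}}\|_2\le K|\w-\w'|$, which gives the total variation bound.

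At a given $\x_J$, at most $2^q$ signs are involved, so $f^\zeta\le K\bar f$. It follows that $(f^\zeta-f^{\zeta'})^2/\bar f\le K(\sqrt{f^\zeta}-\sqrt{f^{\zeta'}})^2$. By Jensen's inequality, $\int(f^\zeta-\bar f)^2/\bar f\,d\y\le K\eps$.

For independent $\zeta,\zeta'$, set
$$\Gamma_j=\int_{A_j}\int\frac{(f^\zeta-\bar f)(f^{\zeta'}-\bar f)}{\bar f}\,d\y\,d\x_J.$$
These variables are centered, and $|\Gamma_j|\le K\eps/m$. Split the boxes into $2^q$ classes according to the parities of their coordinates. Within a class, the $\Gamma_j$ depend on disjoint sets of signs and are independent. H\"older's inequality over the classes and Hoeffding's lemma give
$$1+\chi^2=\EE\Big(1+\sum_j\Gamma_j\Big)^n\le\EE\exp\Big(n\sum_j\Gamma_j\Big)\le\exp(Kn^2\eps^2/m).\quad\Box$$

\subsection{Proof of Theorem~\ref{thm:local}}

Part (i) follows from Lemma~\ref{lem:power}.

For (ii), take $g=\pm1$. When $m_n>n$, use the second construction in the box case, with $\eps=\eps_n$. When $m_n\le n$, use the first one, with $c_1(\int\Psi)^p=b_2$. In both cases, the box copulas coincide with the conditional copulas, and \eqref{eq:direction} holds with $\phi=u_1u_2$ and $\vartheta=b_2g$. By \eqref{eq:chi1} and \eqref{eq:chi2}, $1+\chi^2\le\exp(K\eps_n^2/\rho_n^2)$. Apply \eqref{eq:powerbound}. $\Box$

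\subsection{Proof of Theorem~\ref{thm:number}}

Fix a law that satisfies (D) and violates $\Hc_0$. As the boxes shrink, the martingale convergence theorem gives $\bar F_k(y|Y)\to F_k(y|\X_J)$ almost surely, for all rational $y$. The limit is a continuous cdf, so the convergence is uniform in $y$. Hence $\bar\Z\to\Z$ almost surely, and $\EE[\phi(\bar\Z)|Y]\to\EE[\phi(\Z)|\X_J]$ in $L^1$. Moments determine laws on $[0,1]^p$, so this limit is nonconstant for some monomial. The fixed law is thus a box alternative of size $\eps_n=1$.

\medskip
{\it (i), sufficiency.} Split the sample in two halves. Take a dyadic partition with $m_n'$ cubes, where $m_n'\to\infty$ and $m_n'=o(n)$. Let $v_k(\x)$ be the empirical cdf at $x_k$ of the training values of $X_k$ in the cube containing $\x_J$, or zero if there are none.

Let $\bar\Z'$ be the analogue of $\bar\Z$ for this partition. In a cube with $l$ training points, the mean squared distance between $\V$ and $\bar\Z'$ is at most $p/(l+1)$. For a binomial $l$ with mean $\lambda$, we have $\EE[1/(l+1)]\le1/\lambda$. Hence $\EE|\V-\bar\Z'|^2\le Km_n'/n$, the expectation including the training sample. Both $\bar\Z'$ and $\bar\Z$ tend to $\Z$, so $\delta_n\to0$ in probability. If $m_n=o(n^2)$, then $\rho_n\to0$, and Proposition~\ref{prop:level} and Theorem~\ref{thm:local}(i) apply.

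\medskip
{\it (i), necessity.} Suppose that $n^2/m_n$ is bounded along a subsequence. Use the second construction in the box case, with $g=\pm1$ and a small fixed $\eps$. The law $P$ does not depend on $m$, and it violates $\Hc_0$ by \eqref{eq:moment}. By \eqref{eq:chi2} and \eqref{eq:powerbound}, the power at $P$ does not tend to one.

\medskip
{\it (ii), sufficiency.} Consider a monomial $u_{k_1}\cdots u_{k_{t-1}}$ and a $t$-tuple in $A_j$. With the notation of Subsection~\ref{sec:even}, the product $B^1_{k_1}\cdots B^{t-1}_{k_{t-1}}$ depends only on within-box ranks. Its mean is the integral of the monomial under $C_j$. Use this product in place of $S$, with $R=0$ and $M_j=\lfloor n_j/t\rfloor$. Then \eqref{eq:sandwich} holds with $\delta_j=0$. If $m_n\le n^{1+o(1)}$, then $\nu_t\to\infty$ for every fixed $t$. The proofs of Proposition~\ref{prop:level} and Lemma~\ref{lem:power} apply, with $\nu_t$ in place of $\nu_2$.

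\medskip
{\it (ii), necessity.} Suppose that $m_n\ge n^{1+\eta}$ along a subsequence, where $\eta>0$, and fix an integer $t>1/\eta$. Under a uniform design, the probability that some box contains more than $t$ points is at most $n^{t+1}/m_n^t$. It tends to zero along the subsequence.

The array of ranks of a $t$-sample takes $N=(t!)^p$ values. Consider the copula densities $c_\psi(\uu)=1+\psi(u_1)(2u_2-1)$, where $\psi$ ranges over a small sphere, centered at zero, in an $(N+1)$-dimensional space of polynomials with mean zero. The law of the rank array is a continuous function of $\psi$ with values in $\RR^N$. By the Borsuk--Ulam theorem, it is the same under $c_\psi$ and $c_{-\psi}$ for some $\psi\ne0$. The laws then agree for smaller samples too.

Compare the null law with conditional density $c_\psi$ and the alternative with conditional density $c_{g(\x_J)\psi}$, where $g=\pm1$. Given covariates that put at most $t$ points in each box, the within-box ranks have the same law under both. The power against this fixed alternative is at most $\alpha+o(1)$ along the subsequence. $\Box$

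\subsection{Proof of Theorem~\ref{thm:even}}

Put $\beta_t=\{t-(t-1)\gamma\}/2$, so that $\nu_t^{-1/2}\asymp n^{-\beta_t}$. This sequence decreases to $-\infty$, and $0<\beta\le\beta_2<1/2$.

\medskip
{\it Upper bound.} Let $t$ attain the maximum that defines $\beta$. Then $\nu_t\to\infty$. Take $\phi(\uu)=\exp(u_1+u_2)$ and $\V=\X_I$. Let $\bar S$ and $\bar R$ be the averages of $S^{(t)}$ and $R^{(t)}$ over the $N=\sum_j\lfloor n_j/t\rfloor$ disjoint tuples.

By Lemma~\ref{lem:count}, $N\ge\nu_t/K$ with probability tending to one. The boxes are equiprobable, so $\sum_jM_j(\theta_j-\theta(P))$ is centered, with variance at most $K\nu_t$. By Chebyshev's inequality, for large $n$ and under every law, the following hold together with probability at least $0.95$:
\begin{itemize}
\item $N^{-1}\sum_jM_j\theta_j$ is within $K\nu_t^{-1/2}$ of $\theta(P)$;
\item $\bar S$ and $\bar R$ are within $K\nu_t^{-1/2}$ of their means given the box indices.
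\end{itemize}
On this event, \eqref{eq:tuple} shows that the interval $\bar S\pm K(|\bar R|+\nu_t^{-1/2})$ covers $\theta(P)$, for a large enough $K$. If the margins are within $n^{-a}$ of the uniform cdf, its length on the same event is at most $K(n^{-at}+\nu_t^{-1/2})\le Kn^{-\beta}$.

\medskip
{\it Lower bound.} Now let $t\ge2$ be the smallest even integer with $at\ge\beta_t$. By monotonicity, $\beta=\max\{a(t-2),\beta_t\}$.

Let $\psi=1/2$ on $[1/4,3/4]$ and $\psi=-1/2$ elsewhere. For $|w|\le1$, consider the density
$$\tilde f_w(\uu)=1+w\Psi'(u_1)+\psi(u_1)(u_2-1/2)\ge1/4.$$
Its first margin is $T_w$, and the others are uniform. The integral of $\phi$ under its copula is
$$\Theta(w)=c_2+c_3\int_0^1\exp(u+w\Psi(u))\,\psi(u)\,du,$$
where $c_2$ is a constant and $c_3=\int_0^1(u-1/2)\exp(u)\,du>0$. As $\psi>0$ on the support of $\Psi$, we have $\Theta^{(t)}\ge1/K$ on $[-1,1]$.

Take as nodes the points $\pm1$ and the $t-1$ inner points $in^{-a}/t$, $|i|\le t/2-1$. Let $\mu$ be the associated divided difference, that is, the signed measure with mass $\prod_{w'\ne w}(w-w')^{-1}$ at the node $w$. It has the following properties.
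\begin{itemize}
\item It annihilates polynomials of degree less than $t$, and $\int\Theta\,d\mu\ge\min\Theta^{(t)}/t!\ge1/K$.
\item Its masses at $\pm1$ are bounded, and both are positive because $t$ is even.
\item Its inner masses are at most $Kn^{a(t-2)}$ in absolute value. Hence $|\int w^l\,d\mu|\le K$ for all $l\ge t$.
\end{itemize}
Let $\Lambda_0$ be uniform on the inner nodes, and set $\Lambda_1=\Lambda_0+\eps\mu$ with $\eps=c_4n^{-\beta}$. Since $\beta\ge a(t-2)$, this is a probability measure when $c_4$ is small. Under prior $i\in\{0,1\}$, the box $A_j$ receives the density $\tilde f_{w_j}$, where the $w_j$ are independent with law $\Lambda_i$.

Given the covariates, the boxes are independent under both mixtures. In a box with $l$ points, the two joint densities differ by $\eps\int\tilde f_w^{\otimes l}\,d\mu(w)$. The integrand is a polynomial in $w$ of degree at most $l$, whose coefficients have absolute sum at most $2^l$. The difference is therefore zero if $l<t$, and at most $K\eps2^l$ otherwise. Both densities are at least $4^{-l}$. Bounding the Kullback--Leibler divergence by the chi-square divergence in each box, we find that the divergence between the two mixtures is at most
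$$K\eps^2m\sum_{l\ge t}\frac{(16n/m)^l}{l!}\le K\eps^2\nu_t\le Kc_4^2,$$
because $\beta\ge\beta_t$. For small $c_4$, their total variation distance is at most $0.1$.

Under each prior, $\theta(P)=m^{-1}\sum_j\Theta(w_j)$ is within $O_P(m^{-1/2})=o_P(\eps)$ of its mean. The two means differ by $\eps'=\eps\int\Theta\,d\mu\asymp n^{-\beta}$. Under prior $0$, all margins are within $n^{-a}$ of the uniform cdf. Suppose that $\ell_n<\eps'/2$. Some valid interval then lies within $3\eps'/4$ of the first mean with probability at least $0.9-o(1)$ under the first mixture, hence at least $0.8-o(1)$ under the second. For large $n$, this contradicts its coverage under prior $1$. $\Box$

\subsection{Proof of Theorem~\ref{thm:SA}}

In (i) and (ii), the quantities $\bar\Z$, $\theta_j$, $\delta_j$ and $\omega_j$ refer to the residual data $(\V,\X_J)$. Set $\omega=\sum_j\PP(Y=j)\omega_j$ and $e^2=\EE|\V-\Z|^2$. The choice of $h$ gives
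\begin{equation}
\label{eq:tuning}
h^{2s}\asymp\nu_2^{-1/2}\asymp\rho_n^*.
\end{equation}
The key step bounds the variation $\omega$ inside the boxes by the error $\delta^2$, which the pairs estimate.

\begin{lemma}
\label{lem:osc}
For every law in the model and all pilots in $\Fc(s,L)$, we have $\delta\le e$ and $\omega\le\delta^2+Kh^{2s}$.
\end{lemma}

{\it Proof:} The cdf of $V_k$ given $\X_J=\x$ is $G_k(v|\x)=F_k(\hat F_k^{-1}(v|\x)|\x)$. Its box version is $\bar G_k(\cdot|Y)=\EE[G_k(\cdot|\X_J)|Y]$. A continuous cdf $G$ on $[0,1]$ satisfies $\int(G-\id)^2\,d(G-\id)=0$, so $\int(G-\id)^2\,dG=\|G-\id\|_2^2$. Consequently,
$$e^2=\sum_k\EE\|G_k(\cdot|\X_J)-\id\|_2^2,\qquad\delta^2=\sum_k\EE\|\bar G_k(\cdot|Y)-\id\|_2^2.$$
Since $\|G_k-\bar G_k\|_2\le\tau_k$, Pythagoras' theorem gives
\begin{equation}
\label{eq:pyth}
\delta^2\le e^2\le\delta^2+\omega.
\end{equation}

Fix $k$, and put $\Delta(v,\x)=G_k(v|\x)-v$ and $\sigma=r+1>s$. Consider a derivative of $G_k$ of order at most $\sigma$ in $v$ and at most $r-1$ in $\x$. By the chain rule, it is a polynomial in $1/\partial_y\hat F_k$ and in derivatives of $F_k$ and $\hat F_k$ of order at most $2r$ in $y$ and $r-1$ in $\x$, all evaluated at $(\hat F_k^{-1}(v|\x),\x)$. These factors are bounded, Lipschitz in $y$ and $(s-r+1)$-H\"older in $\x$. The map $\hat F_k^{-1}(v|\cdot)$ is also $(s-r+1)$-H\"older, since $\partial_y\hat F_k\ge1/L$. Thus all these derivatives of $\Delta$ are bounded and $(s-r+1)$-H\"older in $\x$, with a constant $K$.

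Write $\|\cdot\|_{(i)}$ for the norm of $L^2(d\x;H^i)$, where $H^i$ is the Sobolev space of order $i$ on $[0,1]$ in the variable $v$. Let $\Pi_l$ be the $L^2(d\x)$ projection onto functions that are polynomials of degree at most $r-1$ on each dyadic cube of side $2^{-l}$. It acts on $\x$ only, and it is an orthogonal projection for each of these norms. By Taylor's formula,
$$\|\Delta-\Pi_l\Delta\|_{(\sigma)}\le K2^{-ls}.$$
Set $\Delta_l=(\Pi_l-\Pi_{l-1})\Delta$, with $\Pi_{-1}=0$. Then $\|\Delta_l\|_{(\sigma)}\le K2^{-ls}$ and $\|\Delta_l\|_{(0)}\le\|\Delta\|_{(0)}\le\sqrt\kappa\,e$. The interpolation inequality $\|f\|_{H^1}\le K\|f\|_2^{1-1/\sigma}\|f\|_{H^\sigma}^{1/\sigma}$ and H\"older's inequality in $\x$ yield
$$\|\Delta_l\|_{(1)}\le Ke^{1-1/\sigma}2^{-ls/\sigma}.$$

Let $\Pi^0$ denote averaging over each box with respect to Lebesgue measure, and recall that $h=2^{-b}$. For $l\le b$, the Poincar\'e inequality on the boxes and the equivalence of norms on polynomials give
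$$\|\Delta_l-\Pi^0\Delta_l\|_{(1)}\le K2^lh\,\|\Delta_l\|_{(1)}.$$
Indeed, this holds for scalar piecewise polynomials, and hence for each coordinate in an orthonormal basis of $H^1$. Since $s<\sigma$, summation gives
$$\|\Delta-\Pi^0\Delta\|_{(1)}\le Ke^{1-1/\sigma}h\sum_{l=0}^b2^{l(1-s/\sigma)}+Kh^s\le K\big(e^{1-1/\sigma}h^{s/\sigma}+h^s\big).$$

Finally, $\tau_k\le\|G_k-\bar G_k\|_{H^1}$, and conditional expectations minimize mean squared distances. So $\EE\tau_k^2\le\kappa\|\Delta-\Pi^0\Delta\|_{(1)}^2$. Summing over $k$ and using Young's inequality, we get $\omega\le e^2/2+Kh^{2s}$. Substituting \eqref{eq:pyth} and rearranging proves the lemma. $\Box$

\medskip

By Lemmas~\ref{lem:pair} and~\ref{lem:count}, and by conditioning on the box indices,
\begin{equation}
\label{eq:sigmaR}
\EE\Sigma_R=\sum_j\delta_j^2\,\EE M_j\asymp\nu_2\delta^2,\qquad\Var(\Sigma_R)\le K\sum_j\EE M_j+\Var\Big(\sum_j\delta_j^2M_j\Big)\le K\nu_2.
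\end{equation}

{\it (i).} By \eqref{eq:sigmaR} and Chebyshev's inequality, $\nu_2\delta^2\le K(|\Sigma_R|+\sqrt{\nu_2})$ with probability at least $1-\alpha/4$. By Lemma~\ref{lem:count} and Markov's inequality, $\sum_jM_j\omega_j\le K\nu_2\omega$ with probability at least $1-\alpha/4$. On both events, Lemma~\ref{lem:osc} and \eqref{eq:tuning} give
$$3\sum_jM_j\omega_j\le K\big(|\Sigma_R|+\sqrt{\nu_2}+\nu_2h^{2s}\big)\le W,$$
provided $K_0$ is large enough. Suppose that $\Hc_0$ holds with common copula $C$. By Proposition~\ref{prop:gap}, the middle term of \eqref{eq:cover} is then within $W/N_D$ of $\int\phi\,dC$, for all $\phi$ and $D$. If \eqref{eq:cover} holds too, the test does not reject. The three exceptional events have total probability at most $\alpha$.

\medskip
{\it (ii).} By Lemma~\ref{lem:osc}, both $\delta^2$ and $\omega$ are $o(\eps_n)$. By Proposition~\ref{prop:gap}, \eqref{eq:tv} and the Cauchy--Schwarz inequality,
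$$\EE\big|\theta_Y-\EE[\theta_n(\X_J)|Y]\big|\le3\omega+O(\sqrt{\omega\eps_n})=o(\eps_n),$$
where $\theta_n(\x_J)=\int\phi\,dC(\cdot|\x_J)$ and $\phi$ is rescaled into $\Phi$. The operators $\EE[\,\cdot\,|Y]$ have norm at most $\kappa^2$ on $L^1([0,1]^q)$. They converge to the identity on continuous functions, hence on $L^1$. Therefore the residual laws form a box alternative of size $\eps_n$, and Lemma~\ref{lem:power} applies. For its fixed cubes $D_1,D_2$, \eqref{eq:sigmaR} gives
$$W/N_{D_i}=O_P(\delta^2+\rho_n^*)=o_P(\eps_n).$$
The power is thus at least $1-\pi-o(1)$ for every $\pi>0$.

\medskip
{\it (iii).} Take $g(\x_J)=2x_{p+1}-1$. If $s\ge q/4$, use the first construction with \eqref{eq:chi1} and \eqref{eq:powerbound}.

If $s<q/4$, use the second construction in the smooth case, with $\eps=\eps_n$ and a mesh $h$ to be chosen. The first two margins of $Q_\zeta$ differ from the uniform cdf by $\sqrt{\eps_n}\,\xi\Psi$ and $\sqrt{\eps_n}\,g\xi\Psi$. For these two perturbations, all the derivatives and H\"older constants in the definition of $\Fc(s,L)$ are at most $K\sqrt{\eps_n}\,h^{-s}$. Choose the smallest dyadic $h$ that makes this at most $1/2$. Since $L\ge2$, every $Q_\zeta$ then lies in the model, and $m\asymp\eps_n^{-q/(2s)}$.

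By Lemma~\ref{lem:mixture}, the laws $P$ form a pointwise alternative of size $\eps_n$, with $\vartheta=b_1+b_2g+b_3g^2$. Moreover,
$$\log(1+\chi^2)\le Kn^2\eps_n^{2+q/(2s)}=K(\eps_n/\rho_n^*)^{2+q/(2s)}.$$
The result follows from \eqref{eq:powerbound}. $\Box$

\end{document}
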